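\documentclass{article}
\usepackage{amsmath,amssymb,latexsym,hyperref}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{operation}{Operation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\Qone}{Q \mid rej, U, r_i \mid C_{\max}(A)+\sum_{J_j\in R} e_j}
\newcommand{\Qmany}{Q \mid rej, \vec U, \vec r_i \mid C_{\max}(A)+\sum_{J_j\in R} e_j}

\begin{document}

\title{Scheduling with rejection in green manufacturing when only the ranking of the machines is known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider makespan scheduling with rejection under a hard energy budget. We ask what can be achieved by a scheduler who knows how the machines rank in energy per unit of work, but not the rates themselves. The answer is a sharp threshold $\alpha$, equal to $3/2$ on uniformly related machines and to $4/3$ on identical machines.

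For a fixed set of accepted jobs and an attainable makespan $T$, we compute in polynomial time one schedule of makespan at most $\alpha T$ that, under all rates consistent with the ranking, uses no more energy than any schedule of makespan at most $T$. With rejection, this gives a polynomial-size menu that contains an $(\alpha+\epsilon)$-approximate solution for all such rates and every budget. It also gives an $\alpha$-approximation algorithm for any number of budgets that share the ranking. For every fixed ratio below $\alpha$, menus can need exponential size and the problem with two budgets is NP-hard. In contrast, we show that one budget with known rates admits a PTAS, also on related machines.
\end{abstract}

\section{Introduction}

In green manufacturing, a production schedule has to respect a cap on the energy that the machines consume. Gong and Mumey~\cite{GM25} combined such a cap with {\em scheduling with rejection}~\cite{BLM00} on machines with non-uniform energy consumption rates. The rates play a limited part in their analysis. Their rejection decisions do not use the rates, and their rescheduling argument \cite[Lemmas 1 and 2]{GM25}, which loses a factor of $2$ in the makespan, uses only the {\em order} of the rates.

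This suggests a question. How much must be lost if the scheduler is told only the order? A firm may well know which of two machines is more efficient without knowing by how much. It may also face separate caps on electricity, emissions and cooling water, with the newer machines being better in every respect. We determine the loss exactly, both on identical machines and on machines with different speeds.

\subsection{Model}

There are $m$ machines $M_1,\ldots,M_m$ with speeds $s_1,\ldots,s_m$, and a set $J=\{J_1,\ldots,J_n\}$ of jobs. Job $J_j$ has a size $p_j$ and a rejection penalty $e_j$. These data are positive integers, and $m$ is part of the input. The machines are called {\em related} in general and {\em identical} if all speeds are equal.

A {\em solution} consists of a set $R$ of rejected jobs and a schedule of $A=J\setminus R$. The {\em load} $t_i$ of $M_i$ is the total size of its jobs, and the makespan is $\max_i t_i/s_i$. The {\em cost} of the solution is the makespan plus the total penalty of $R$.

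A {\em rate vector} is a vector $r$ with $0\le r_1\le\cdots\le r_m$, where $r_i$ is the energy that $M_i$ consumes per unit of load. Thus the ranking is given by the machine indices. A solution is {\em feasible} for $r$ and a budget $U\ge0$ if $\sum_i r_it_i\le U$. We write $\Qone$ for the problem of finding a feasible solution of minimum cost. Its identical-machine case is the problem of~\cite{GM25}.

A scheduler who does not know $r$ can prepare several solutions in advance. A {\em $\rho$-menu} is a set of solutions that contains, for every rate vector and every budget, a feasible solution of cost at most $\rho$ times the optimum for that rate vector and budget.

We also study $\Qmany$, in which the input contains any number of rate vectors, each with its own budget, and all budgets must be met. The rate vectors share one ranking. Without this assumption no constant ratio is possible unless $\mathrm{P}=\mathrm{NP}$, because two machines with rates $(0,1)$ and $(1,0)$ and large penalties encode {\sc Partition}.

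\subsection{Literature review for related problems}

For identical machines, one budget and no rejection, Li et al.~\cite{LZL16} obtained the ratio $2$, and Jiang et al.~\cite{JTL23} lowered it to $(\sqrt{33}+1)/4$. Li and Ou~\cite{LO24} then gave a fast $(4/3+\epsilon)$-approximation and a polynomial-time approximation scheme (PTAS). We use their comparison of load vectors by prefix sums. Our upper bound for identical machines without rejection should be regarded as a rate-free counterpart of their $4/3+\epsilon$ result. Recently, Li~\cite{Li26a} extended the PTAS to identical machines on which the cost of a job is proportional to a weight unrelated to its size. With rejection, Gong and Mumey~\cite{GM25} gave a $(2+\epsilon)$-approximation and a quasi-polynomial approximation scheme. They listed a PTAS and the extension to related machines as directions for further work.

On related machines with one budget and no rejection, the best earlier ratio that we know of is $2$. It follows from the rounding theorem of Shmoys and Tardos~\cite{ST93}, and a combinatorial algorithm with the same ratio is reported in~\cite[Section 1.2]{Li26b}. Without a budget, Hochbaum and Shmoys~\cite{HS88} gave a PTAS, from which we borrow the idea of tracking a moving window of job sizes.

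Serving many objectives with one solution, or with a small portfolio, has been studied by means of majorization~\cite{GM06,GMS25}. There, each of the objectives is approximated. Here, every energy comparison must hold exactly, and only the makespan and the penalty may grow.

\subsection{Our results}

Throughout, $\alpha=3/2$ for related machines and $\alpha=4/3$ for identical machines.

Our main result, Theorem~\ref{thm:main}, concerns a fixed set of accepted jobs. If makespan $T$ is attainable, then a single schedule of makespan at most $\alpha T$ uses no more energy than any schedule of makespan at most $T$, under every rate vector. This schedule can be found in polynomial time. The following table summarizes our results for the problems with rejection, for any fixed small $\epsilon>0$.

\begin{center}
\begin{tabular}{l|l|l}
Setting & Polynomial time & Lower bound \\ \hline
Only the ranking is known & $(\alpha+\epsilon)$-menu & size $2^{m/3}$ for ratio $\alpha-\epsilon$ \\
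Two or more budgets & ratio $\alpha$ & ratio $\alpha-\epsilon$ is NP-hard \\
One budget, known rates & ratio $1+\epsilon$ &
\end{tabular}
\end{center}

The upper bounds are Theorems~\ref{thm:many} and~\ref{thm:ptas}, and the lower bounds are Theorem~\ref{thm:lower}. The lower bounds do not rely on rejection, and on related machines they need only the speeds $1$ and $2$. Theorem~\ref{thm:single} shows why a menu is needed once jobs can be rejected. On identical machines, if one solution must replace all solutions of cost at most $Z$, then the best factor is $2$.

All our algorithms use one construction. Which jobs fit on a machine depends on the order of the speeds, whereas energy depends on the ranking, and these two orders are unrelated. We interleave them in a {\em plan}, which adds the machines one at a time. Each new machine is either the fastest so far or the least efficient so far.

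Section~2 fixes notation and Section~3 deals with rejection. Section~4 develops plans. Sections~5 and~6 derive the algorithms, Section~7 proves the lower bounds, and Section~8 lists open problems.

\section{Preliminaries}

We identify a machine with its index and write $[k]=\{1,\ldots,k\}$, with $[0]=\emptyset$. For a vector $x$ and a set $N$ of machines, let $x(N)=\sum_{i\in N}x_i$. For a set $X$ of jobs, $P(X)$ and $E(X)$ denote its total size and its total penalty. All accuracy parameters are rational numbers in $(0,1]$.

\begin{definition}
A solution {\em dominates} another solution if it consumes no more energy under every rate vector.
\end{definition}

With $r_0=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{i=1}^m r_ix_i=\sum_{k=0}^{m-1}(r_{k+1}-r_k)\bigl(x([m])-x([k])\bigr).
\end{equation}
The following lemma of Li and Ou~\cite{LO24} is an immediate consequence.

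\begin{lemma}\label{lem:prefix}
If $x([m])=y([m])$ and $x([k])\ge y([k])$ for every $k$, then $\sum_i r_ix_i\le\sum_i r_iy_i$ for every rate vector $r$.
\end{lemma}

Let $\mathcal T(\eta)$ be the set of numbers $(1+\eta)^ap_j/s_i$ with $i\in[m]$, $j\in[n]$ and integer $0\le a\le\lceil\log_{1+\eta}n\rceil$.

\begin{lemma}\label{lem:guess}
If a solution has makespan $C>0$, then $C\le T\le(1+\eta)C$ for some $T\in\mathcal T(\eta)$.
\end{lemma}
\begin{proof}
Let $J_j$ be the largest job on a machine $M_i$ that attains the makespan. Then $p_j/s_i\le C\le np_j/s_i$, and the claim follows.
\end{proof}

\section{Determining rejection decisions without the rates}

As in~\cite{GM25}, we group the jobs by penalty and reject the largest jobs of each group. To keep the number of guesses polynomial, we use the enumeration of Chekuri and Khanna~\cite{CK05}, which guesses only a rounded total for each group.

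\begin{operation}\label{op:reject}
Given $\epsilon$, let $\eta=\epsilon/4$ and $\nu=\lceil\log_{1+\eta}(2n/\eta)\rceil$. For every $V=2^ae_j$ with $j\in[n]$ and integer $0\le a\le\log_2n$, put
\[
w_z=(1+\eta)^{z-1}\eta V/n,\qquad C_z=\{J_j: w_z<e_j\le w_{z+1}\}\quad(z\in[\nu]).
\]
For every vector $(k_1,\ldots,k_\nu)$ of non-negative integers with sum at most $\nu(1+2/\eta)$, form the set that consists of all jobs with $e_j\le w_1$ and the
\[
\min\Bigl\{|C_z|,\ \Bigl\lfloor\frac{k_z\eta V}{\nu w_z}\Bigr\rfloor\Bigr\}
\]
largest jobs of each $C_z$. Let $\mathcal R(\epsilon)$ consist of all these sets and the empty set.
\end{operation}

For each $V$ there are at most $2^{\nu(2+2/\eta)}$ vectors. For fixed $\epsilon$ we have $\nu=O(\log n)$, so Operation~\ref{op:reject} takes polynomial time.

\begin{lemma}\label{lem:reject}
For every solution $\sigma$ with rejected set $R$, there is a solution $\sigma'$ with rejected set $R'\in\mathcal R(\epsilon)$ such that $E(R')\le(1+\epsilon)E(R)$ and no machine has a larger load in $\sigma'$ than in $\sigma$.
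\end{lemma}
\begin{proof}
We may assume $R\ne\emptyset$. One of the values $V$ satisfies $V\le E(R)<2V$. Let $n_z=|R\cap C_z|$ and $k_z=\lceil n_zw_z\nu/(\eta V)\rceil$. Since $\sum_z n_zw_z\le E(R)<2V$, this vector is enumerated. Let $R'$ be the resulting set. Then
\[
E(R')\le\eta V+(1+\eta)\sum_z\frac{k_z\eta V}{\nu}
\le\eta V+(1+\eta)\bigl(E(R)+\eta V\bigr)\le(1+\epsilon)E(R).
\]
As $w_{\nu+1}\ge2V$, the jobs with $e_j>w_{\nu+1}$ are accepted in $\sigma$, and we leave them on their machines. In each $C_z$, the set $R'$ contains at least the $n_z$ largest jobs. So the $v$-th smallest job of $C_z\setminus R'$ can take the place of the $v$-th smallest job of $C_z\setminus R$, which exists and is at least as large. This schedules $J\setminus R'$ without increasing any load.
\end{proof}

\section{Scheduling the accepted jobs by plans}

In this section we fix a set $A$ of accepted jobs, a number $0<\delta<1$, and a {\em capacity} $c_i>0$ for each machine. A job $J_j$ is {\em small} for $M_i$ if $p_j\le\delta c_i$, and {\em large} for $M_i$ otherwise. Let $c_{\max}(N)$ be the largest capacity in $N$, with $c_{\max}(\emptyset)=0$.

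In the next definition, $N$ is the set of machines added so far, $X$ is the set of jobs supplied so far, and $\Delta$ is the amount of capacity that we have decided to leave unused.

\begin{definition}\label{def:plan}
A {\em step} leads from a triple $(N,X,\Delta)$ to a triple $(N',X',\Delta')$, where $N'=N\cup\{i\}$ for a machine $i\notin N$ and $X\subseteq X'\subseteq A$. It must be of one of two types.
\begin{itemize}
\item In a {\em filling step}, $c_i\ge c_{\max}(N)$, the jobs of $X'\setminus X$ that are large for $M_i$ have total size at most $c_i$, and $\Delta'=\Delta\ge c(N')-P(X')$.
\item In a {\em closing step}, $i$ exceeds every index in $N$, and $\Delta'=c(N')-P(X')\ge\Delta$.
\end{itemize}
The {\em nominal load} of $M_i$ is $y_i=c_i-(\Delta'-\Delta)$. A {\em plan} is a sequence of $m$ steps from $(\emptyset,\emptyset,0)$ to $([m],A,c([m])-P(A))$.
\end{definition}

In particular, the nominal loads of a plan satisfy $y([m])=P(A)$.

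\subsection{From a plan to a schedule}

We first treat a run of filling steps. Its machines are supplied with jobs in order of capacity, but they pick their small jobs in order of efficiency.

\begin{operation}\label{op:fill}
We are given a set $F$ of machines and disjoint job sets $Y_i$, $i\in F$. For each $i$, put the jobs of $Y_i$ that are large for $M_i$ on $M_i$, and put the other jobs of $Y_i$ in a common pool. Then visit the machines of $F$ by increasing index. While the current machine $M_i$ has load below $c_i$ and the pool contains a job that is small for $M_i$, move a largest such job to $M_i$.
\end{operation}

\begin{lemma}\label{lem:fill}
Let $F$ be listed by non-decreasing capacity. Suppose that $\sum_{i\in G}P(Y_i)\ge c(G)$ for every initial segment $G$ of this list. Suppose also that, for each $i$, the jobs of $Y_i$ that are large for $M_i$ have total size $\beta_i\le c_i$. Then the loads produced by Operation~\ref{op:fill} satisfy $t_i\le(1+\delta)c_i$ for $i\in F$, and $t(F\cap[k])\ge c(F\cap[k])$ for every $k$.
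\end{lemma}
\begin{proof}
A machine starts with load at most $c_i$ and takes a small job only when its load is below $c_i$. This gives the first claim.

Fix $k$. Let $x$ be the smallest size in the pool just after the machines of $F\cap[k]$ have been visited, with $x=\infty$ if the pool is empty. The set $G=\{i\in F:\delta c_i<x\}$ is an initial segment of the list.

If $i\in(F\cap[k])\setminus G$, then a job of size $x$ was available to $M_i$ throughout its visit. Hence $t_i\ge c_i$, and $M_i$ took no job of size below $x$ from the pool.

The pool jobs that came from the sets $Y_i$ with $i\in G$ all have size below $x$. They have therefore left the pool, and by the previous paragraph they lie on machines of $G\cap[k]$. Their total size is
\[
\sum_{i\in G}\bigl(P(Y_i)-\beta_i\bigr)\ge\sum_{i\in G}(c_i-\beta_i)\ge\sum_{i\in G\cap[k]}(c_i-\beta_i).
\]
Adding the large jobs gives $t(G\cap[k])\ge c(G\cap[k])$, which completes the proof.
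\end{proof}

\begin{lemma}\label{lem:schedule}
Given a plan with nominal loads $y$, we can compute in polynomial time a schedule of $A$ whose loads satisfy $t_i\le(1+\delta)c_i$ for every $i$ and $t([k])\ge y([k])$ for every $k$.
\end{lemma}
\begin{proof}
Cut the plan after each closing step. Each piece adds a possibly empty set $F$ of machines by filling steps, and then one machine $h$ by a closing step. The last piece may lack the closing step.

Consider a piece from $(N,X,\Delta)$ to $(N',X',\Delta')$. It begins at the start of the plan or right after a closing step, so $\Delta=c(N)-P(X)$. For $i\in F$, let $Y_i$ be the set of jobs added together with machine $i$. The machines of $F$ are added by non-decreasing capacity. After an initial segment $G$ of them has been added, Definition~\ref{def:plan} gives
\[
\Delta\ge c(N)+c(G)-P(X)-\sum_{i\in G}P(Y_i),
\]
that is, $\sum_{i\in G}P(Y_i)\ge c(G)$. So Lemma~\ref{lem:fill} applies, and we load $F$ by Operation~\ref{op:fill}.

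If $h$ exists, it receives all remaining jobs of $X'\setminus X$. The total load of the piece is then
\begin{equation}\label{eq:piece}
P(X')-P(X)=c(F)+c_h-(\Delta'-\Delta)=y(F\cup\{h\}).
\end{equation}
Since $t(F)\ge c(F)=y(F)$, we get $t_h\le y_h\le c_h$.

Now fix $k$. If $h$ exists and $h\le k$, then the whole piece lies in $[k]$, because $h$ is its largest index. By Eq.(\ref{eq:piece}), its load equals its nominal load. Otherwise the piece meets $[k]$ in $F\cap[k]$, whose load is at least its nominal load by Lemma~\ref{lem:fill}. Summing over the pieces gives $t([k])\ge y([k])$. For $k=m$ this reads $t([m])\ge P(A)$, so every job has been assigned.
\end{proof}

\subsection{From a reservation to a plan}

To construct a plan, we need an upper bound on the load that a set of machines can carry.

\begin{definition}\label{def:res}
A {\em reservation} assigns a job set $B(N)\subseteq A$ to every $N\subseteq[m]$, such that $B(\emptyset)=\emptyset$ and, whenever $i\notin N$,
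\[
B(N)\subseteq B(N\cup\{i\})\quad\mbox{and}\quad P\bigl(B(N\cup\{i\})\setminus B(N)\bigr)\le c_i.
\]
We put
\[
X(N)=B(N)\cup\{J_j\in A:p_j\le\delta c_{\max}(N)\},\qquad D(N)=c(N)-P(X(N)).
\]
The reservation {\em bounds} a schedule of $A$ with loads $t$ if $t_i\le c_i$ for every $i$ and $t(N)\le P(X(N))$ for every $N$.
\end{definition}

Note that $X(N)$ grows with $N$. Fix an ordering of the machines by non-decreasing capacity, called the {\em capacity order}. Let $S_\ell$ be the set of its first $\ell$ machines, and let
\[
N(k,\ell)=[k]\cap S_\ell\qquad(0\le k,\ell\le m).
\]

\begin{operation}\label{op:plan}
Let $\ell_0=0$. For $k=1,\ldots,m$, let $\ell_k$ be the smallest $\ell\in\{\ell_{k-1},\ldots,m\}$ that maximizes $D(N(k,\ell))$. Put $\Delta_k=D(N(k,\ell_k))$ for $0\le k\le m$.

Start from $(\emptyset,\emptyset,0)$, and use only triples of the form $(N,X(N),\Delta)$. In round $k=1,\ldots,m$, do nothing if $k\notin S_{\ell_k}$. Otherwise, add the machines of $N(k-1,\ell_k)\setminus N(k-1,\ell_{k-1})$ by filling steps in capacity order, and then add machine $k$ by a closing step. After round $m$, add the remaining machines by filling steps in capacity order.
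\end{operation}

\begin{lemma}\label{lem:plan}
All steps of Operation~\ref{op:plan} satisfy Definition~\ref{def:plan}. If the reservation bounds a schedule of $A$ with loads $t$, then these steps form a plan, and $y([k])\ge t([k])$ for every $k$.
\end{lemma}
\begin{proof}
We use two facts, valid for $0\le k\le m$.
\begin{itemize}
\item[(a)] $D(N(k,\ell))\le\Delta_k$ for every $\ell\ge\ell_k$.
\item[(b)] If $\ell_k>0$, then the $\ell_k$-th machine in capacity order belongs to $[k]$.
\end{itemize}
Fact (a) is trivial for $k=0$, and otherwise holds by the choice of $\ell_k$. Fact (b) is inherited from $k-1$ if $\ell_k=\ell_{k-1}$. If $\ell_k>\ell_{k-1}$, then minimality gives $N(k,\ell_k)\ne N(k,\ell_k-1)$, which is (b).

We show by induction that the steps up to round $k$ are valid, and that they end with $N=N(k,\ell_k)$ and $\Delta=\Delta_k$.

{\em Case 1.} $k\notin S_{\ell_k}$. Then $N(k,\ell)=N(k-1,\ell)$ for all $\ell\le\ell_k$. By (a) for $k-1$ and the minimality of $\ell_k$, we have $\ell_k=\ell_{k-1}$. So $N(k,\ell_k)=N(k-1,\ell_{k-1})$ and $\Delta_k=\Delta_{k-1}$.

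{\em Case 2.} $k\in S_{\ell_k}$. Consider a filling step of this round, which adds a machine $i$ to a set $N$. It produces a set $N'=N(k-1,\ell)$ with $\ell>\ell_{k-1}$, so $D(N')\le\Delta_{k-1}$ by (a). Moreover, $c_i=c_{\max}(N')$. Hence the jobs of $X(N')\setminus X(N)$ that are large for $M_i$ belong to $B(N')\setminus B(N)$ and have total size at most $c_i$. The step is valid.

The closing step adds $k$ to a subset of $[k-1]$ and produces $N(k,\ell_k)$. It remains to check that $\Delta_k\ge\Delta_{k-1}$. Let $N=N(k-1,\ell_{k-1})$ and $N'=N(k,\ell_{k-1})$. Then $\Delta_{k-1}=D(N)$ and $\Delta_k\ge D(N')$, so we may assume $N'=N\cup\{k\}$. In this case $k\in S_{\ell_{k-1}}$, and (b) gives $c_k\le c_{\max}(N)$. Therefore $X(N')\setminus X(N)\subseteq B(N')\setminus B(N)$. This set has total size at most $c_k$, so $D(N')\ge D(N)$.

The filling steps after round $m$ are valid by the argument of Case~2, using (a) for $k=m$.

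A machine $i$ is added by a closing step in round $i$ if Case~2 applies to it, and by a filling step if Case~1 applies. In both cases $y_i=c_i-(\Delta_i-\Delta_{i-1})$. Suppose that the reservation bounds a schedule with loads $t$. With $N=N(k,\ell_k)$, we obtain
\[
y([k])=c([k])-\Delta_k=c([k]\setminus N)+P(X(N))\ge t([k]\setminus N)+t(N)=t([k]).
\]
For $k=m$, this and (a) give $c([m])-P(A)\ge\Delta_m\ge c([m])-P(X([m]))$. Hence $X([m])=A$ and $\Delta_m=c([m])-P(A)$, so the steps form a plan.
\end{proof}

\section{A $\frac32$-approximation for $\Qmany$}

Operation~\ref{op:plan} looks only at the reservation. It therefore suffices to find one reservation that bounds all schedules of makespan at most $T$. In this section the capacities are $c_i=s_iT$.

\subsection{Reservations for related and identical machines}

\begin{lemma}\label{lem:related}
For $\delta=1/2$, there is a reservation that bounds every schedule of $A$ with makespan at most $T$. Each $B(N)$ is computable in polynomial time.
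\end{lemma}
\begin{proof}
List the jobs of $A$ by non-increasing size. The machines of $N$ take turns. Machine $i$ takes the first free job in the list that has size at most $c_i$, if there is one. Let $B(N)$ be the set of jobs taken.

This is the classical parking process~\cite{KW66}, and $B(N)$ does not depend on the order of the turns. To see this, consider two consecutive machines and the first choice of each among the jobs that are free before both turns. If the choices differ, or if one machine has no choice, then the order is irrelevant. If both choose the same job, then in either order they take this job and the next free job in the list, if any.

Letting machine $i$ move last shows that $B(N\cup\{i\})$ consists of $B(N)$ and at most one more job, of size at most $c_i$. Thus $B$ is a reservation.

Consider a schedule with loads $t_i\le c_i$ and a set $N$. Call a job {\em long} if its size exceeds $c_{\max}(N)/2$. Each machine of $N$ holds at most one long job. Let $j_1<\cdots<j_q$ be the list positions of the long jobs on $N$, and let their machines take the first $q$ turns, in this order. By induction, the $v$-th machine takes a job at position at most $j_v$: the earlier machines took positions at most $j_{v-1}$, so position $j_v$ is free, and its job fits. Hence the long jobs in $B(N)$ have at least the total size of the long jobs on $N$. All jobs that are not long belong to $X(N)$, so $t(N)\le P(X(N))$.
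\end{proof}

\begin{lemma}\label{lem:identical}
On identical machines, Lemma~\ref{lem:related} also holds with $\delta=1/3$.
\end{lemma}
\begin{proof}
Let $c$ be the common capacity. A {\em bundle} is a set of large jobs of total size at most $c$, so it has at most two jobs. For $v=1,\ldots,m$, let $H_v$ be a bundle of maximum total size among those disjoint from $H_1,\ldots,H_{v-1}$. Then $B(N)=H_1\cup\cdots\cup H_{|N|}$ is a reservation. For $N\ne\emptyset$, the set $X(N)$ contains all small jobs. So it suffices to show that any $q$ disjoint bundles $Y_1,\ldots,Y_q$ have total size at most $P(H_1\cup\cdots\cup H_q)$.

If $H_1$ meets at most one of these bundles, replace that bundle (or any bundle, if it meets none) by $H_1$. Otherwise $H_1$ consists of one job from each of two bundles, say $Y_1$ and $Y_2$. Replace these by $H_1$ and $(Y_1\cup Y_2)\setminus H_1$. The latter set is a bundle, because $P(H_1)\ge P(Y_1)$. In both cases the total size does not decrease, and $H_1$ becomes one of $q$ disjoint bundles. Now delete $H_1$ and apply induction on $q$.
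\end{proof}

\subsection{The complete algorithm}

\begin{algorithm}[h]
\caption{Algorithm {\sc Ranked}$(A,T)$}
\begin{algorithmic}[1]
\State Input: a non-empty job set $A$, the speeds in ranking order, and $T>0$.
\State Set $c_i=s_iT$ and $\delta=\alpha-1$.
\State Run Operation~\ref{op:plan} with the reservation of Lemma~\ref{lem:related}, or with that of Lemma~\ref{lem:identical} on identical machines.
\State If the steps form a plan, output the schedule of Lemma~\ref{lem:schedule}. Otherwise, report failure.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
{\sc Ranked}$(A,T)$ runs in polynomial time and does not use the rates. Any schedule that it outputs has makespan at most $\alpha T$. If $A$ has a schedule of makespan at most $T$, then the algorithm does not fail, and its output dominates every such schedule.
\end{theorem}
\begin{proof}
The algorithm evaluates the reservation on $O(m^2)$ sets, so it takes polynomial time. By Lemma~\ref{lem:schedule}, the output loads $t'$ satisfy $t'_i\le(1+\delta)c_i=\alpha s_iT$. Let $t$ be the load vector of any schedule of $A$ with makespan at most $T$. The reservation bounds this schedule. By Lemmas~\ref{lem:plan} and~\ref{lem:schedule}, the algorithm finds a plan, and $t'([k])\ge y([k])\ge t([k])$ for every $k$. Lemma~\ref{lem:prefix} finishes the proof.
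\end{proof}

\begin{theorem}\label{thm:many}
Let $\alpha=3/2$ for related machines and $\alpha=4/3$ for identical machines.
\begin{itemize}
\item[(1)] An $(\alpha+\epsilon)$-menu can be computed in time polynomial in the input size and $1/\epsilon$.
\item[(2)] For any number of budgets whose rate vectors share the ranking, $\Qmany$ has an $\alpha$-approximation algorithm.
\end{itemize}
\end{theorem}
\begin{proof}
(1) The menu contains the solution that rejects all jobs. For each $R'\in\mathcal R(1/3)$ with $R'\ne J$ and each $T\in\mathcal T(\epsilon/2)$, it also contains the output of {\sc Ranked}$(J\setminus R',T)$, if there is one.

Let $\sigma$ be any solution, with makespan $C$ and rejected set $R$. Take $\sigma'$ and $R'$ from Lemma~\ref{lem:reject}, so that $E(R')\le\frac43E(R)$. If $R'=J$, then $\sigma'$ is in the menu. Otherwise, apply Lemma~\ref{lem:guess} and Theorem~\ref{thm:main} to $\sigma'$. In both cases the menu contains a solution that dominates $\sigma$ and costs at most
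\[
\alpha(1+\epsilon/2)C+\tfrac43E(R)\le(\alpha+\epsilon)\bigl(C+E(R)\bigr).
\]
Taking $\sigma$ to be optimal for a given rate vector and budget proves (1).

(2) Consider a set $R'\in\mathcal R(1/3)$ with $R'\ne J$. Call $T$ {\em good} if {\sc Ranked}$(J\setminus R',T)$ outputs a schedule that meets all budgets, and regard $T=0$ as not good. Suppose that $J\setminus R'$ has a feasible schedule, and let $T^*$ be the least makespan of one. By Theorem~\ref{thm:main}, every $T\ge T^*$ is good. Moreover, $T^*$ is a multiple of $1/\prod_is_i$ and is at most $P(J)$.

We discard $R'$ if $P(J)$ is not good. Otherwise, bisection finds in polynomial time two consecutive multiples of $1/\prod_is_i$ of which the larger is good and the smaller is not. The smaller is below $T^*$, so the larger is at most $T^*$. This gives a feasible schedule of $J\setminus R'$ with makespan at most $\alpha T^*$.

We output the cheapest solution found, counting also the one that rejects all jobs. Let an optimal solution have makespan $C$ and rejected set $R$. By Lemma~\ref{lem:reject}, our cost is at most $\alpha C+\frac43E(R)\le\alpha(C+E(R))$.
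\end{proof}

\section{A PTAS for $\Qone$}

When there is one known rate vector $r$, we may use a reservation that is tailored to an optimal schedule. We do not know this reservation, but we can search a polynomial-size graph that contains its plan.

Fix $A$, $T$ and $0<\delta\le1/2$, and set $c_i=(1+\delta)s_iT$. For each integer $z$, let $K_z$ be the list of the jobs of $A$ with size in the range $((1+\delta)^{z-1},(1+\delta)^z]$, sorted by non-increasing size.

\begin{definition}
A job set is {\em regular} if it is empty or if, for some machine $i$, it is the union of
\begin{itemize}
\item the set of all jobs of $A$ that are small for $M_i$, and
\item a possibly empty initial segment of each list $K_z$ whose range meets $(\delta c_i,c_i]$.
\end{itemize}
\end{definition}

Only $O(\delta^{-1}\log\delta^{-1})$ ranges meet $(\delta c_i,c_i]$. So there are polynomially many regular sets for fixed $\delta$.

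\begin{operation}\label{op:path}
Call a pair $(N,X)$ {\em admissible} if $N=N(k,\ell)$ for some $k,\ell$ and $X$ is regular. Build a directed graph whose vertices are the triples $(N,X,\Delta)$ such that $(N,X)$ is admissible and $\Delta=c(N')-P(X')$ for some admissible pair $(N',X')$. The arcs are the steps of Definition~\ref{def:plan}, and a step that adds machine $i$ has length $r_iy_i$. Find a shortest path that is a plan, if there is one, and output the schedule of Lemma~\ref{lem:schedule}.
\end{operation}

\begin{lemma}\label{lem:path}
For fixed $\delta$, Operation~\ref{op:path} takes polynomial time. If $\sigma$ is a schedule of $A$ with makespan at most $T$, then the operation outputs a schedule of makespan at most $(1+\delta)^2T$ that consumes no more energy than $\sigma$ under $r$.
\end{lemma}
\begin{proof}
The graph is acyclic and has polynomial size, and its plans are the paths between two prescribed triples. This gives the running time.

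Let $t$ be the load vector of $\sigma$. Let $n_z(N)$ be the number of jobs of $K_z$ that $\sigma$ puts on the machines of $N$, and let $B(N)$ consist of the first $n_z(N)$ jobs of every $K_z$. For $i\notin N$, the set $B(N\cup\{i\})\setminus B(N)$ has $n_z(\{i\})$ jobs from each $K_z$. Its total size is therefore at most $(1+\delta)t_i\le c_i$, and $B$ is a reservation. It bounds $\sigma$, because $t_i\le c_i$ and $t(N)\le P(B(N))$.

If $n_z(N)>0$, then $K_z$ contains a job of size at most $c_{\max}(N)$. So the range of $K_z$ either meets $(\delta c_{\max}(N),c_{\max}(N)]$ or lies within $(0,\delta c_{\max}(N)]$. It follows that every set $X(N)$ is regular. Hence the plan that Operation~\ref{op:plan} builds from $B$ is a path of the graph. By Lemmas~\ref{lem:plan} and~\ref{lem:prefix}, its length is at most $\sum_ir_it_i$.

By Lemmas~\ref{lem:schedule} and~\ref{lem:prefix}, the energy of the output is at most the length of the shortest plan. Its loads are at most $(1+\delta)c_i=(1+\delta)^2s_iT$.
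\end{proof}

\begin{theorem}\label{thm:ptas}
With one budget and known rates, $\Qone$ admits a PTAS.
\end{theorem}
\begin{proof}
Let $\delta=\epsilon/7$. Run Operation~\ref{op:path} on $A=J\setminus R'$ for every $R'\in\mathcal R(\epsilon)$ with $R'\ne J$ and every $T\in\mathcal T(\delta)$. Output the cheapest feasible solution found, counting also the one that rejects all jobs. This takes polynomial time for fixed $\epsilon$.

Let an optimal solution have makespan $C$ and rejected set $R$. By Lemmas~\ref{lem:reject}, \ref{lem:guess} and~\ref{lem:path}, one of the candidates is feasible and costs at most
\[
(1+\delta)^3C+(1+\epsilon)E(R)\le(1+\epsilon)\bigl(C+E(R)\bigr).
\]
This is the required ratio.
\end{proof}

\section{Lower bounds}

\subsection{Menus and two budgets}

We treat both machine environments together. Let $\kappa=2$ for related machines and $\kappa=3$ for identical machines, so that $\alpha=1+1/\kappa$. Fix $1\le\rho<\alpha$. Given $q\ge1$, choose a positive integer $L=O(q)$ with
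\begin{equation}\label{eq:L}
\alpha(L-3q-2)>\rho L.
\end{equation}

The instance consists of $q$ gadgets. For $g\in[q]$, let $u_g=L-3g$. Gadget $g$ has three machines $M_{3g-2},M_{3g-1},M_{3g}$ with speeds $\kappa,2\kappa-3,\kappa$. These speeds are $2,1,2$ or $3,3,3$. The gadget also has the following jobs, to which we attach {\em weights} for the analysis:
\begin{itemize}
\item $\kappa$ jobs of size $u_g$ and weight $1$;
\item $\kappa-1$ jobs of size $2u_g-1$ and weight $2$;
\item $\kappa-1$ jobs of size $u_g-2$ and weight $1$.
\end{itemize}
The total weight of a gadget equals its total speed. Every penalty is $2L$, so a solution of cost at most $\rho L$ rejects nothing.

Let $P_g$ be the total size of the jobs in gadgets $1,\ldots,g-1$. For a schedule of $J$ with loads $t$, define the integers
\[
a_g=P_g+\kappa u_g-t([3g-2]),\qquad
b_g=P_g+(\kappa-1)(3u_g-1)-t([3g-1]).
\]

\begin{lemma}\label{lem:gadget}
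(1) Every choice of $(a_g,b_g)\in\{(0,1),(1,0)\}$ for $g\in[q]$ is attained by a schedule of $J$ with makespan at most $L$.

(2) Every schedule of $J$ with makespan at most $\rho L$ has $a_g\ge0$, $b_g\ge0$ and $a_g+b_g\ge1$ for all $g$.
\end{lemma}
\begin{proof}
(1) Schedule each gadget on its own machines according to the following table, where $u=u_g$.
\[
\begin{array}{c|c|lll}
\kappa&(a_g,b_g)&M_{3g-2}&M_{3g-1}&M_{3g}\\ \hline
2&(0,1)&u,\ u&u-2&2u-1\\
2&(1,0)&2u-1&u&u,\ u-2\\
3&(0,1)&u,\ u,\ u&2u-1,\ u-2&2u-1,\ u-2\\
3&(1,0)&2u-1,\ u&2u-1,\ u&u,\ u-2,\ u-2
\end{array}
\]

(2) The {\em density} of a job is its size divided by its weight. The densities in gadget $g$ are $u_g$, $u_g-\frac12$ and $u_g-2$. They exceed all densities in later gadgets, and they are at least $L-3q-2$. A machine of speed $s\le\kappa$ that carries weight at least $s+1$ would finish after time $\rho L$, by Eq.(\ref{eq:L}). So the weight on each machine is at most its speed.

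Let $Y$ consist of the jobs of gadgets $1,\ldots,g-1$ and the $\kappa$ jobs of size $u_g$ in gadget $g$. The weight of $Y$ equals the total speed of $[3g-2]$. Jobs in $Y$ have density at least $u_g$, and all other jobs have density at most $u_g-\frac12$. Hence $t([3g-2])\le P(Y)=P_g+\kappa u_g$, with equality only if these machines hold exactly $Y$. In particular, $a_g\ge0$.

Machine $M_{3g-1}$ allows $2\kappa-3$ further units of weight, so
\[
t([3g-1])\le P(Y)+(2\kappa-3)\bigl(u_g-\tfrac12\bigr)=P_g+(\kappa-1)(3u_g-1)+\tfrac12.
\]
As $b_g$ is an integer, $b_g\ge0$.

Finally, suppose that $a_g=0$. Then $M_{3g-1}$ holds no job of $Y$. Its jobs of weight $1$ have size at most $u_g-2$, and its jobs of weight $2$ have size at most $2u_g-1$. Its load is thus at most $u_g-2$ if $\kappa=2$, and at most $3u_g-3$ if $\kappa=3$. In both cases $b_g\ge1$.
\end{proof}

\begin{lemma}\label{lem:encode}
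Given non-negative integers $\lambda_g,\mu_g$ $(g\in[q])$ and $W$, we can compute in polynomial time a rate vector and a budget for which a schedule of $J$ is feasible if and only if $\sum_g(\lambda_ga_g+\mu_gb_g)\le W$.
\end{lemma}
\begin{proof}
Set $r_1=1$, $r_{3g-1}=r_{3g-2}+\lambda_g$ and $r_{3g}=r_{3g-1}+\mu_g$, and set $r_{3g+1}=r_{3g}$ for $g<q$. By Eq.(\ref{eq:parts}), the energy of a schedule of $J$ is $U_0+\sum_g(\lambda_ga_g+\mu_gb_g)$, where $U_0>0$ does not depend on the schedule. Take $U=U_0+W$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $1\le\rho<4/3$ for identical machines, or $1\le\rho<3/2$ for related machines with speeds $1$ and $2$.
\begin{itemize}
\item[(1)] There are an instance with three machines and an attainable makespan $T$ such that no schedule of $J$ with makespan at most $\rho T$ dominates all schedules of $J$ with makespan at most $T$.
\item[(2)] For every $m$ divisible by $3$, there is an instance with $m$ machines and $O(m)$ jobs in which every $\rho$-menu has at least $2^{m/3}$ solutions.
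\item[(3)] With two budgets whose rate vectors share the ranking and are written in binary, it is NP-hard to approximate the minimum cost within $\rho$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) Take $q=1$, and let $T\le L$ be the larger makespan of the two schedules in Lemma~\ref{lem:gadget}(1). By Lemma~\ref{lem:encode}, a schedule that dominates both has $a_1\le0$ and $b_1\le0$. By Lemma~\ref{lem:gadget}(2), its makespan exceeds $\rho L\ge\rho T$.

(2) Take $q=m/3$. For each $G\subseteq[q]$, use Lemma~\ref{lem:encode} to impose
\[
\sum_{g\in G}a_g+\sum_{g\notin G}b_g\le0.
\]
The optimum is at most $L$ by Lemma~\ref{lem:gadget}(1). So a $\rho$-menu contains a feasible solution of cost at most $\rho L$, which accepts all jobs. By Lemma~\ref{lem:gadget}(2), this solution has $a_g=0$ exactly for $g\in G$. Different sets $G$ therefore require different solutions.

(3) We reduce from {\sc Partition}~\cite{GJ79}, which asks whether positive integers $x_1,\ldots,x_q$ with sum $2W$ have a subset of sum $W$. Use Lemma~\ref{lem:encode} to impose the two budgets
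\[
\sum_gx_ga_g\le W\qquad\mbox{and}\qquad\sum_gx_gb_g\le W.
\]
If the subset exists, then the optimum is at most $L$ by Lemma~\ref{lem:gadget}(1). Conversely, by Lemma~\ref{lem:gadget}(2), a feasible solution of cost at most $\rho L$ satisfies
\[
2W\le\sum_gx_g(a_g+b_g)\le2W.
\]
Hence $a_g+b_g=1$ for every $g$, and both budgets are met with equality. The numbers $x_g$ with $a_g=1$ then sum to $W$. So a $\rho$-approximation algorithm would decide {\sc Partition}.
\end{proof}

\subsection{A single solution with rejection}

Theorem~\ref{thm:main} uses one schedule for each makespan. With rejection, one may similarly ask for one solution for each cost. On identical machines the greedy filling of~\cite[Lemma 2]{GM25} then gives the best possible factor. The following statement concerns existence only.

\begin{theorem}\label{thm:single}
On identical machines, suppose that some solution has cost at most $Z$. Then one solution of cost at most $2Z$ dominates all solutions of cost at most $Z$. The factor $2$ cannot be replaced by a smaller constant.
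\end{theorem}
\begin{proof}
Let $s$ be the common speed. Among the solutions of cost at most $Z$, take one whose accepted set $A$ has minimum total size, and let $C$ be its makespan. Reschedule $A$ by filling $M_1,M_2,\ldots$ in turn until the load reaches $sZ$ or the jobs run out. All jobs are placed, as $P(A)\le msZ$. Each job takes time at most $C$, so the new cost is at most $Z+C+E(J\setminus A)\le2Z$.

For each $k\ge0$, the new load outside $[k]$ is at most $\max\{0,P(A)-ksZ\}$. Every solution of cost at most $Z$ has at least this much load outside $[k]$. Domination follows from Eq.(\ref{eq:parts}).

For the lower bound, let $Z\ge2$ be an integer. Take $Z^2$ machines of speed $1$ and $Z^2$ jobs of size $1$ and penalty $1$. One solution of cost $Z$ rejects $Z-1$ jobs and has makespan $1$. Another rejects nothing and uses only the first $Z$ machines. Consider a solution that dominates both. The all-ones rate vector shows that it rejects $x\ge Z-1$ jobs. The rate vector that is $0$ on $[Z]$ and $1$ elsewhere shows that it uses only the first $Z$ machines. Its cost is thus at least $x+(Z^2-x)/Z\ge2Z-2$, and $Z$ can be arbitrarily large.
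\end{proof}

\section{Conclusions}

With one known rate vector, scheduling with rejection under an energy budget has a PTAS, even on related machines. If only the ranking is known and the menu must have polynomial size, the threshold is $4/3$ on identical machines and $3/2$ on related machines. Unless $\mathrm{P}=\mathrm{NP}$, the same constants are the best polynomial-time ratios for two or more budgets that share the ranking.

Three questions remain. Our reduction for two budgets uses large rates, so better ratios may be possible for a fixed number of budgets with polynomially bounded integer rates. We do not know the analogue of Theorem~\ref{thm:main} when each job may run only on a subset of the machines. Finally, {\sc Ranked} uses the whole ranking at once. It would be interesting to find the best factor when the machines are revealed in ranking order and each must be loaded on arrival.

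\end{document}
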